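# HOW MUCH DOES EACH ORTHONORMAL FACTOR COST IN LOW-RANK TENSOR APPROXIMATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real tensor of order $k\ge3$ whose dimensions are all at least $R$, and approximate it by $R$ mutually orthogonal rank-1 terms. Any subset of the factor matrices may be required to be orthonormal, which gives $2^k$ approximation problems. We measure each by the squared Frobenius norm of its best approximant, and we determine which families of $2^k$ values can occur, up to factors depending only on $k$. Besides the obvious relations there are just $k+1$ inequalities, each involving a product along a chain of sets of modes. We also show that, when the modes may be chosen, a second orthonormal factor reduces the optimal value by a factor of at most $R^{(k-2)/(k-1)}$. This bound is attained whenever $R$ is a perfect $(k-1)$th power, and it is realized by an algorithm that starts from a stationary semiorthogonal approximation. In contrast, the third factor, or any later one, can cost the full factor $R$.

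**Key words.** tensor, orthogonal low-rank approximation, semiorthogonality, polar decomposition, singular value decomposition

**AMS subject classifications.** 15A69, 15A45, 15A60, 65F99

## 1. Introduction.

A tensor need not have a best approximation of rank $R$. Orthogonality constraints restore existence, and they arise in signal processing and independent component analysis [1, 8, 11]. Several such constraints are in use. This paper studies how the quality of approximation depends on which one is imposed.

Throughout, $k\ge3$, $R\ge1$, and
$$T\in\mathbb R^{I_1\times\cdots\times I_k},\qquad I_1,\dots,I_k\ge R,$$
so that all the constraints below are feasible. Write $[k]=\{1,\dots,k\}$. The approximation problem is to minimize
$$\Big\|T-\sum_{r=1}^R\lambda_rH_r\Big\|_F^2,\qquad H_r=\bigotimes_{\ell=1}^k\mathbf u_r^{(\ell)},\tag{1.1}$$
over scalars $\lambda_r$ and unit vectors $\mathbf u_r^{(\ell)}$, subject to
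$$\langle H_r,H_s\rangle=\delta_{rs}.\tag{1.2}$$
Given $S\subseteq[k]$, we call $H_1,\dots,H_R$ an *$S$-system* if (1.2) holds and the factor matrix $U^{(\ell)}=[\mathbf u_1^{(\ell)},\dots,\mathbf u_R^{(\ell)}]$ has orthonormal columns for each $\ell\in S$. This covers the following cases:

1. Mutual orthogonality alone [8]: $S=\emptyset$.
2. Semiorthogonality [11, 15]: $|S|=1$.
3. Orthogonality in $\mu$ modes [6]: $|S|=\mu$.
4. Complete orthogonality [1]: $S=[k]$.

The optimal coefficients are $\lambda_r=\langle T,H_r\rangle$, and we call $\sum_r\lambda_r^2$ the *value* of the system. Define
$$f_S(T)=\max_{S\text{-systems}}\ \sum_{r=1}^R\langle T,H_r\rangle^2,\qquad \varphi_\mu(T)=\max_{|S|=\mu}f_S(T).\tag{1.3}$$
The minimum of (1.1) over $S$-systems is $\|T\|_F^2-f_S(T)$. The number $\varphi_\mu$ is the best value available with $\mu$ orthonormal factors when their modes may be chosen. All comparisons in this paper concern these values, and not ratios of residual errors.

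Guan and Chu [6] treat $\mu$ as a parameter connecting semiorthogonality to complete orthogonality, and they give an algorithm for every $\mu\ge1$. Their setting suggests a question: *for a single tensor, how are the optimal values of the different problems related?* For matrices they all coincide, by the SVD. For tensors, each is at least the squared spectral norm and at most $R$ times it. Section 5 shows that this factor $R$ cannot be improved for two prescribed sets of modes, unless one constraint implies the other. Nontrivial relations must therefore involve several problems at once.

Most earlier work treats one constraint at a time. Convergence of iterative methods is analyzed in [1, 6, 15, 16, 18]. The following results are closest to ours:

- Mickelin and Karaman [10, section 3] observe that the $f_S^{1/2}$ are norms, and they record monotonicity between several notions of orthogonality.
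- Yang [17] gives an approximation algorithm for any number of orthonormal factors. Its guarantee is relative to the singular values of an unfolding. It depends on the dimensions and loses a factor of at least $R$ for each additional orthonormal factor.
- Li, Nakatsukasa, Soma, and Uschmajew [9] study the smallest ratio of the spectral norm to the Frobenius norm. Two of our examples are adapted from extremal tensors for that problem.

An analogous feasibility question has been studied for multilinear singular values [3]. We know of no earlier treatment for the values (1.3).

Put
$$\theta=\frac{k-2}{k-1}.$$
Our contributions are as follows:

- For every mode $i$ we prove the sharp inequality
$$f_{\{i\}}^{\,k-1}\le R^{k-2}\prod_{j\ne i}f_{\{i,j\}}.$$
The proof is an algorithm that turns a stationary semiorthogonal approximation into one with two orthonormal factors (Theorem 3.1).
- For $|A|\le1$ we prove
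$$f_A^{\,k-1}\le C_k\,R^{k-2}\max f_{S_2}f_{S_3}\cdots f_{S_k},$$
where $C_k$ depends only on $k$ and the maximum is over chains $A\subset S_2\subset\cdots\subset S_k$ with $|S_\mu|=\mu$ (Theorem 4.2).
- We show that these chain inequalities and the obvious relations form a complete list, up to factors depending only on $k$ (Theorem 4.3).
- We determine the largest ratio $\varphi_\mu/\varphi_\nu$ for all $\mu<\nu$. It is exactly $R$ if $\nu\ge3$. Otherwise it is $R^\theta$, up to factors polynomial in $k$ (Theorem 5.2).

Section 2 collects basic lemmas and three test tensors. The algorithm is developed in section 3, and the complete list of relations is established in section 4. Worst-case losses are computed in section 5, and section 6 lists some open problems.

## 2. Preliminaries.

We write $T(\mathbf x_1,\dots,\mathbf x_k)=\langle T,\mathbf x_1\otimes\cdots\otimes\mathbf x_k\rangle$. A dot in place of an argument leaves that mode uncontracted. The spectral norm $\|T\|_\sigma$ is the maximum of $|T(\mathbf x_1,\dots,\mathbf x_k)|$ over unit vectors. Let $E_\ell(T)$ be the column space of the mode-$\ell$ unfolding, and let $d_\ell(T)=\dim E_\ell(T)$. We call $T$ *reduced* if $d_\ell(T)\le R$ for all $\ell$.

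The symbol $T\times_\ell P$ denotes multiplication by $P$ in mode $\ell$. A *compression* of $T$ is a tensor obtained by finitely many such multiplications by orthogonal projections.

We also allow $S$-systems with fewer than $R$ terms. Since $I_\ell\ge R$, such a system can be extended to $R$ terms, so its value is at most $f_S(T)$.

**LEMMA 2.1.** *Let $S\subseteq[k]$.*

(i) *The function $f_S^{1/2}$ is a norm, $f_S\ge f_{S'}$ for $S\subseteq S'$, and*
$$\|T\|_\sigma^2\le f_S(T)\le\min\{R\|T\|_\sigma^2,\ \|T\|_F^2\}.$$

(ii) *Compression does not increase $f_S$, $\|\cdot\|_\sigma$, or any $d_\ell$. Moreover, $T$ has a reduced compression $T'$ with $f_S(T')=f_S(T)$.*

(iii) *If $\ell\in S$, then $f_S(T)\le d_\ell(T)\|T\|_\sigma^2$.*

(iv) *If $T$ is reduced and $i\ne j$, then every matrix $C$ obtained by contracting the other $k-2$ modes with unit vectors satisfies $\|C\|_F^2\le f_{\{i,j\}}(T)$. Consequently,*
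$$\|T\|_F^2\le f_{\{i,j\}}(T)\prod_{\ell\ne i,j}d_\ell(T).$$

*Proof.* (i) The function $f_S^{1/2}$ is a maximum of seminorms. The inequalities follow from the definitions and Bessel's inequality.

(ii) The norms $f_S^{1/2}$ and $\|\cdot\|_\sigma$ are invariant under orthogonal transformations of a mode. An orthogonal projection $P$ is the average of the orthogonal matrices $I$ and $2P-I$, so it cannot increase these norms. The claim about ranks is immediate. To obtain $T'$, project each mode onto the span of the corresponding components of an optimal $S$-system.

(iii) Let $P$ project onto $E_\ell(T)$. Then $\langle T,H_r\rangle^2\le\|T\|_\sigma^2\|P\mathbf u_r^{(\ell)}\|^2$, and $\sum_r\|P\mathbf u_r^{(\ell)}\|^2\le d_\ell(T)$.

(iv) The matrix $C$ has rank at most $R$. Its singular vectors, together with the contracted unit vectors, form an $\{i,j\}$-system of value $\|C\|_F^2$. For the last claim, let the contracted vectors run through orthonormal bases of the spaces $E_\ell(T)$ and sum. ∎

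The next lemma uses the polar decomposition [7] to impose orthonormality on one mode. The estimate appears in the proof of [17, Lemma 4.2].

**LEMMA 2.2.** *Given an $S$-system with $R$ terms and a mode $\ell$, set*
$$\mathbf v_r^{(\ell)}=T(\mathbf u_r^{(1)},\dots,\mathbf u_r^{(\ell-1)},\cdot,\mathbf u_r^{(\ell+1)},\dots,\mathbf u_r^{(k)}),\qquad V^{(\ell)}=[\mathbf v_1^{(\ell)},\dots,\mathbf v_R^{(\ell)}].$$
*Let $V^{(\ell)}=QK$ be a polar decomposition, and let $\tau_\ell$ be the sum of the singular values of $V^{(\ell)}$. Replacing $U^{(\ell)}$ by $Q$ gives an $(S\cup\{\ell\})$-system of value at least $\tau_\ell^2/R$.*

*Proof.* The new coefficients are the diagonal entries of $Q^\top V^{(\ell)}=K$, and their sum is $\tau_\ell$. Apply the Cauchy–Schwarz inequality. ∎

The following deflation is a greedy selection argument, in the spirit of weak regularity lemmas [5].

**LEMMA 2.3.** *Let $T$ be reduced, $S\ne\emptyset$, and $t>0$. There are orthogonal projections $P_\ell$, $\ell\in S$, each of rank at most $f_S(T)/t$, such that*
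$$\big\|T\times_{\ell\in S}(I-P_\ell)\big\|_\sigma^2\le t.$$

*Proof.* Consider the $S$-systems, including the empty one, that satisfy $\langle T,H_r\rangle^2>t$ and $\mathbf u_r^{(\ell)}\in E_\ell(T)$ for all $r$ and all $\ell\in S$. Choose one with the largest number $m$ of terms. Then $mt\le f_S(T)$. Let $P_\ell$ project onto the span of its mode-$\ell$ components, and put $Y=T\times_{\ell\in S}(I-P_\ell)$.

Suppose that $\|Y\|_\sigma^2>t$, and let $H$ be a unit rank-1 tensor maximizing $|\langle Y,H\rangle|$. By maximality its mode-$\ell$ component lies in $E_\ell(Y)$. For $\ell\in S$,
$$E_\ell(Y)\subseteq E_\ell(T)\cap(\operatorname{range}P_\ell)^\perp .$$
Hence $m+1\le d_\ell(T)\le R$ and $\langle T,H\rangle=\langle Y,H\rangle$. So $H$ can be appended to the system, which is a contradiction. ∎

All our lower bounds, except for one in order three, come from the following tensors. They are padded with zeros to the given format. Put
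$$\gamma=12k\log(4k+1).$$

**LEMMA 2.4.** *Let $R\ge n_2\ge\cdots\ge n_k\ge1$ be integers with $n_2\cdots n_k\ge R$.*

(i) *For each $A\subseteq[k]$ with $|A|\ge2$ there is a tensor $D_A$ such that $f_S(D_A)=R$ if $S\subseteq A$, and $f_S(D_A)=1$ otherwise.*

(ii) *There is a tensor $L$ with $\|L\|_\sigma=1$, $f_{\{1\}}(L)=R$, and $d_\ell(L)\le n_\ell$ for $\ell\ge2$.*

(iii) *There is a tensor $G$ with $\|G\|_\sigma^2\le\gamma$, $f_\emptyset(G)\ge R$, $d_1(G)\le n_2$, and $d_\ell(G)\le n_\ell$ for $\ell\ge2$.*

*Proof.* (i) Let $D_A$ be the sum of $R$ terms, the $r$th having component $\mathbf e_r$ in the modes of $A$ and $\mathbf e_1$ in the other modes. The nonzero rows of its unfolding in a mode of $A$ are orthonormal, so $\|D_A\|_\sigma=1$. Its terms form an $A$-system of value $R$. Since $d_\ell(D_A)=1$ for $\ell\notin A$, the claim follows from Lemma 2.1(i) and (iii).

(ii) Choose $R$ distinct tuples $(i_2(r),\dots,i_k(r))\in[n_2]\times\cdots\times[n_k]$, and put
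$$L=\sum_{r=1}^R\mathbf e_r\otimes\mathbf e_{i_2(r)}\otimes\cdots\otimes\mathbf e_{i_k(r)}.$$
The same argument applies, with the mode-1 unfolding.

(iii) We use the standard net estimate for random tensors; cf. [9, 14]. Let $n=n_2$, and let $X$ be an $n\times n_2\times\cdots\times n_k$ tensor of independent random signs. In each mode take a $1/(2k)$-net of the unit sphere with at most $(4k+1)^n$ points. By multilinearity, $\|X\|_\sigma$ is at most twice the maximum of $|X(\mathbf x_1,\dots,\mathbf x_k)|$ over these nets. By Hoeffding's inequality, that maximum exceeds $s$ with probability at most $2(4k+1)^{kn}e^{-s^2/2}$. This is less than one for $s^2=3kn\log(4k+1)$. Thus some choice of signs gives $\|X\|_\sigma^2\le\gamma n$.

Put $G=X/\sqrt n$. Take the SVD of each $n\times n$ slice obtained by fixing the last $k-2$ indices. This expands $G$ in $n_2\cdots n_k$ orthonormal rank-1 tensors, and the squared coefficients sum to $\|G\|_F^2=n_2\cdots n_k$. The $R$ largest of them sum to at least $R$. ∎

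## 3. Algorithm for adding a second orthonormal factor.

Suppose that we have a $\{k\}$-system with $R$ terms and positive value $\sum_r\lambda_r^2$, which satisfies
$$\mathbf v_r^{(\ell)}=\lambda_r\mathbf u_r^{(\ell)},\qquad \ell=2,\dots,k-1,\quad r=1,\dots,R.\tag{3.1}$$
These are first-order conditions for the unconstrained modes. They hold at every global maximizer, because there $\mathbf u_r^{(\ell)}$ maximizes $\langle\mathbf v_r^{(\ell)},\mathbf u\rangle^2$ over the unit sphere.

For $k=3$, one normalization of each nonzero $\mathbf v_r^{(2)}$ enforces (3.1). For $k=4$, one simultaneous SVD update of modes 2 and 3 for each $r$, as in [6], enforces it. Neither step decreases the value.

There are two ways to obtain a second orthonormal factor.

(i) We may apply Lemma 2.2 to a mode $\ell\in\{2,\dots,k-1\}$. This works well when the components in that mode point in many different directions.

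(ii) We may use a single vector in each of the modes $2,\dots,k-1$ and take the SVD of the remaining matrix. This works well when the components in all those modes are concentrated in few directions.

Algorithm 1 tries both.

---

**Algorithm 1** (Adding a second orthonormal factor.)

**Require:** A tensor $T$ and a $\{k\}$-system with $R$ terms and positive value, satisfying (3.1).
**Ensure:** An $\{\ell,k\}$-system for some $\ell<k$.

1. For $\ell=2,\dots,k-1$, compute the positive singular values $s_a^{(\ell)}$ of $V^{(\ell)}$, corresponding orthonormal left singular vectors $\mathbf x_a^{(\ell)}$, and a polar factor. Let candidate $\ell$ be the input system with $U^{(\ell)}$ replaced by this polar factor.
2. For each multi-index $\alpha=(a_2,\dots,a_{k-1})$, form the $I_1\times R$ matrix
$$C_\alpha=T(\cdot,\mathbf x_{a_2}^{(2)},\dots,\mathbf x_{a_{k-1}}^{(k-1)},\cdot)\,U^{(k)}.$$
3. Choose $\alpha$ maximizing $\|C_\alpha\|_F$, and compute an SVD $C_\alpha=\sum_{r=1}^R\sigma_r\mathbf y_r\mathbf z_r^\top$. Let candidate 1 consist of the terms
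$$\mathbf y_r\otimes\mathbf x_{a_2}^{(2)}\otimes\cdots\otimes\mathbf x_{a_{k-1}}^{(k-1)}\otimes U^{(k)}\mathbf z_r,\qquad r=1,\dots,R.$$
4. Return the candidate of largest value.

---

The matrices $C_\alpha$ are obtained together by $k-1$ mode products. Thus the contractions cost $O(kR\,I_1\cdots I_k)$ operations, the same order as one sweep of the algorithm in [6]. In addition there are $k-1$ SVDs of matrices with $R$ columns.

**THEOREM 3.1.** *Under the input assumptions of Algorithm 1, the values $g_1,\dots,g_{k-1}$ of its candidates satisfy*
$$\Big(\sum_{r=1}^R\lambda_r^2\Big)^{k-1}\le R^{k-2}g_1\cdots g_{k-1}.\tag{3.2}$$
*In particular, the output has value at least $R^{-\theta}\sum_r\lambda_r^2$. For every $T$ and every mode $i$,*
$$f_{\{i\}}(T)^{k-1}\le R^{k-2}\prod_{j\ne i}f_{\{i,j\}}(T),\tag{3.3}$$
*and for every $k$ and $R$ some nonzero tensor gives equality.*

*Proof.* In this proof, $\ell$ runs over $2,\dots,k-1$, and $r$ runs over the indices with $\lambda_r\ne0$. By (3.1), the other columns of $V^{(\ell)}$ vanish, and each $\mathbf u_r^{(\ell)}$ lies in the range of $V^{(\ell)}$. Hence the numbers
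$$q_r^{(\ell)}=\sum_a\frac{\langle\mathbf u_r^{(\ell)},\mathbf x_a^{(\ell)}\rangle^2}{s_a^{(\ell)}},\qquad q_r=\prod_\ell q_r^{(\ell)}$$
are positive. Again by (3.1),
$$\sum_r\lambda_r^2q_r^{(\ell)}=\sum_a\frac{\|(V^{(\ell)})^\top\mathbf x_a^{(\ell)}\|^2}{s_a^{(\ell)}}=\sum_as_a^{(\ell)}=\tau_\ell.\tag{3.4}$$

Expanding the middle components in the singular vectors gives
$$\lambda_r=\sum_\alpha\Big(\prod_\ell\langle\mathbf u_r^{(\ell)},\mathbf x_{a_\ell}^{(\ell)}\rangle\Big)\langle\mathbf u_r^{(1)},C_\alpha\mathbf e_r\rangle.$$
Apply the Cauchy–Schwarz inequality with weights $s_\alpha=\prod_\ell s_{a_\ell}^{(\ell)}$ to obtain
$$\lambda_r^2\le q_r\sum_\alpha s_\alpha\|C_\alpha\mathbf e_r\|^2.$$
Since $g_1=\max_\alpha\|C_\alpha\|_F^2$, it follows that
$$\sum_r\frac{\lambda_r^2}{q_r}\le\sum_\alpha s_\alpha\|C_\alpha\|_F^2\le g_1\prod_\ell\tau_\ell.\tag{3.5}$$

Now $\lambda_r^2$ is the geometric mean of the $k-1$ numbers $\lambda_r^2/q_r$ and $\lambda_r^2q_r^{(\ell)}$. Hölder's inequality, (3.4), and (3.5) therefore give
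$$\Big(\sum_r\lambda_r^2\Big)^{k-1}\le\Big(\sum_r\frac{\lambda_r^2}{q_r}\Big)\prod_\ell\Big(\sum_r\lambda_r^2q_r^{(\ell)}\Big)\le g_1\prod_\ell\tau_\ell^2.$$
Lemma 2.2 gives $\tau_\ell^2\le Rg_\ell$, which proves (3.2).

Candidate $j$ is a $\{j,k\}$-system for each $j<k$. Starting from a global maximizer and relabeling the modes, we obtain (3.3) for $T\ne0$. The case $T=0$ is trivial.

For equality, take $i=1$ and any factorization $R=n_2\cdots n_k$. The tensor $L$ of Lemma 2.4 has $f_{\{1\}}(L)=R$, and $f_{\{1,j\}}(L)\le n_j$ by Lemma 2.1(iii). So both sides of (3.3) equal $R^{k-1}$. ∎

## 4. Relations among the optimal values.

Let $a=(a_S)_{S\subseteq[k]}$ be a family of nonnegative numbers. For $|A|\le1$ define
$$M_A(a)=\max\Big\{\prod_{\mu=2}^ka_{S_\mu}:\ A\subset S_2\subset\cdots\subset S_k=[k],\ |S_\mu|=\mu\Big\}.$$
We write $M_A(T)$ when $a_S=f_S(T)$. A positive family is called *admissible* if
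$$a_S\ge a_{S'}\quad(S\subseteq S'),\qquad a_\emptyset\le R\,a_{[k]},\tag{4.1}$$
and
$$a_A^{k-1}\le R^{k-2}M_A(a)\qquad(|A|\le1).\tag{4.2}$$
The values $f_S(T)$ satisfy (4.1) by Lemma 2.1(i). We first prove that they satisfy (4.2) up to a constant, and then that there are no further restrictions.

### 4.1. Necessity of the chain inequalities.

The argument is modeled on the Erdős–Rado proof of the sunflower lemma [4]. There, a maximal family of disjoint sets provides a small set of points on which to branch. Here, Lemma 2.3 provides subspaces of small dimension.

**LEMMA 4.1.** *Let $T$ be reduced, $|A|\le1$, and $t>0$. Then $T$ is a sum of compressions of $T$ of the following three types:*

(a) *tensors $Y$ with $\|Y\|_\sigma^2\le t$;*

(b) *tensors $Z$ with $\|Z\|_F^2\le M_A(T)/t^{k-2}$;*

(c) *only when $A=\{i\}$, tensors $W$ with $d_i(W)\le f_S(T)/t$ for some $S\ni i$ with $|S|\ge3$.*

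*There are at most $k!/4$ summands of type* (a)*, and at most $k!/2$ of types* (b) *and* (c) *together.*

*Proof.* We build a tree whose nodes are pairs $(X,S)$, where $X$ is a compression of $T$. The root is $(T,[k])$.

At a node with $A\subseteq S$ and $|S|\ge3$, apply Lemma 2.3 to $X$ and $S$. This gives the telescoping identity
$$X=Y+\sum_{j\in S}X_j,\qquad Y=X\times_{\ell\in S}(I-P_\ell),\qquad X_j=X\times_{\ell\in S,\,\ell<j}(I-P_\ell)\times_jP_j.$$
The tensor $Y$ is of type (a). The children of the node are $(X_j,S\setminus\{j\})$ for $j\in S$. They satisfy
$$d_j(X_j)\le f_S(X)/t\le f_S(T)/t,\tag{4.3}$$
and this bound is inherited by their descendants. All other nodes are leaves.

If a leaf $(X,S)$ has $A\not\subseteq S$, then $A=\{i\}$ and $i$ was the last mode removed. By (4.3), $X$ is of type (c).

Otherwise the sets along the path to the leaf form a chain $S_k\supset\cdots\supset S_2\supset A$. The mode in $S_\mu\setminus S_{\mu-1}$ has rank at most $f_{S_\mu}(T)/t$. By Lemma 2.1(iv),
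$$\|X\|_F^2\le f_{S_2}(T)\prod_{\mu=3}^k\frac{f_{S_\mu}(T)}t\le\frac{M_A(T)}{t^{k-2}},$$
so $X$ is of type (b).

There are at most $k!/\mu!$ nodes with $|S|=\mu$, and $\sum_{\mu\ge3}1/\mu!<1/4$. The tree has at most $k(k-1)\cdots3=k!/2$ leaves. ∎

**THEOREM 4.2.** *For every $T$ and every $A\subseteq[k]$ with $|A|\le1$,*
$$f_A(T)\le(k!)^4\big(R^{k-2}M_A(T)\big)^{1/(k-1)}.$$

*Proof.* By Lemma 2.1(ii), we may assume that $T$ is reduced and nonzero. Put $N=k!$. Let $d=R$ if $A=\emptyset$, and let $d=d_i(T)$ if $A=\{i\}$. Define
$$B=d^\theta M_A(T)^{1/(k-1)},\qquad t=B/d,\qquad x=f_A(T)/B.$$
Then $M_A(T)=Bt^{k-2}=dt^{k-1}$. Since $d\le R$, it suffices to show that $x\le N^4$.

Apply Lemma 4.1 with this $t$. By Lemma 2.1, the summands of types (a) and (b) satisfy
$$f_A(Y)\le dt=B,\qquad f_A(Z)\le\|Z\|_F^2\le B.\tag{4.4}$$
If $A=\emptyset$, there are no other summands. The triangle inequality for $f_A^{1/2}$ then gives $\sqrt x\le3N/4$, which is enough.

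For $A=\{i\}$ we use induction on $d$. Assume that
$$f_A(X)\le N^4d_i(X)^\theta M_A(X)^{1/(k-1)}$$
for all reduced $X$ with $d_i(X)<d$. This is trivial when $d_i(X)=0$. Suppose, for a contradiction, that $x>N^4$.

Let $S\ni i$ with $|S|\ge3$. Choose a pair $S_2$ with $i\in S_2\subset S$, and extend it to a chain. Every $f_{S_\mu}(T)$ is at least $\|T\|_\sigma^2\ge f_A(T)/d=xt$. Hence
$$dt^{k-1}=M_A(T)\ge f_{S_2}(T)(xt)^{k-2}\ge f_S(T)(xt)^{k-2}.$$
Thus $f_S(T)/t\le d/x^{k-2}\le d/x$, and every summand $W$ of type (c) has $d_i(W)\le d/x<d$. Since $M_A(W)\le M_A(T)$ and $\theta\ge1/2$, the induction hypothesis gives
$$f_A(W)\le N^4x^{-\theta}B\le N^2B.$$
Combining this with (4.4), we obtain $\sqrt x\le N/4+N^2/2<N^2$. This contradicts $x>N^4$. ∎

### 4.2. Sufficiency of the chain inequalities.

We can now describe all the possible families of optimal values.

**THEOREM 4.3.** *Fix $k\ge3$ and dimensions $I_1,\dots,I_k\ge R$.*

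(i) *For every nonzero $T$ there is an admissible family $a$ such that*
$$a_S\le f_S(T)\le(k!)^4a_S\qquad\text{for all }S\subseteq[k].$$

(ii) *For every admissible family $a$ there is a tensor $T$ such that*
$$4^{-k-1}a_S\le f_S(T)\le2\cdot4^k\gamma\,a_S\qquad\text{for all }S\subseteq[k].$$

*Proof.* (i) Put $a_S=f_S(T)$ for $|S|\ge2$, and put
$$a_A=\min\Big\{f_A(T),\ \big(R^{k-2}M_A(T)\big)^{1/(k-1)}\Big\}\qquad(|A|\le1).$$
The two-sided estimate follows from Theorem 4.2, and (4.2) holds by construction. Also $a_\emptyset\ge a_{\{i\}}$ for every $i$, and $a_\emptyset\le f_\emptyset(T)\le Ra_{[k]}$.

It remains to check that $a_A\ge a_S$ when $A\subset S$, $|A|\le1$, and $|S|\ge2$. A chain with $A\subset S_2\subseteq S$ gives
$$M_A(T)\ge f_S(T)\|T\|_\sigma^{2(k-2)}\ge f_S(T)^{k-1}/R^{k-2}.$$
Together with $f_A(T)\ge f_S(T)$, this proves the claim.

(ii) We first construct, for every $A\subseteq[k]$, a tensor $T_A$ with
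$$f_A(T_A)\ge a_A,\qquad f_S(T_A)\le2\gamma a_S\quad\text{for all }S.\tag{4.5}$$
Fix $A$ and put $t=a_A/R$. By (4.1), $t\le a_S$ for every $S$.

If $|A|\ge2$, take $T_A=\sqrt t\,D_A$. For $S\subseteq A$ we have $f_S(T_A)=a_A\le a_S$. For all other $S$ we have $f_S(T_A)=t\le a_S$.

If $|A|\le1$, choose a chain attaining $M_A(a)$. Relabel the modes so that $S_\mu=[\mu]$ and $A\subseteq\{1\}$. By (4.1) and (4.2), the numbers $x_\mu=a_{[\mu]}/t$ satisfy
$$R\ge x_2\ge\cdots\ge x_k\ge1,\qquad x_2\cdots x_k\ge R.$$
Apply Lemma 2.4 with $n_\mu=\lceil x_\mu\rceil\le2x_\mu$. Take $T_A=\sqrt t\,L$ if $A=\{1\}$, and $T_A=\sqrt t\,G$ if $A=\emptyset$. In both cases $f_A(T_A)\ge a_A$ and $\|T_A\|_\sigma^2\le\gamma t$. The upper bounds in (4.5) follow from Lemma 2.1:

- If $\mu=\max S\ge2$, then $f_S(T_A)\le n_\mu\gamma t\le2\gamma a_{[\mu]}\le2\gamma a_S$.
- If $S\subseteq A$, then $f_S(T_A)\le R\gamma t=\gamma a_A\le\gamma a_S$.
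- In the remaining case $A=\emptyset$ and $S=\{1\}$, and $f_S(T_A)\le n_2\gamma t\le2\gamma a_{[2]}\le2\gamma a_S$.

Now set $T=\sum_Ac_AT_A$, where the $c_A$ are independent and uniform on $[-1,1]$. The triangle inequality and (4.5) give the asserted upper bounds for every choice of the $c_A$.

For each $S$, let $X_S$ be a best approximant of $T_S$ by an $S$-system, normalized so that $\|X_S\|_F=1$. Then
$$\langle T_S,X_S\rangle\ge\sqrt{a_S},\qquad\langle T,X_S\rangle^2\le f_S(T).$$
Condition on all coefficients except $c_S$. The event $|\langle T,X_S\rangle|<2^{-k-1}\sqrt{a_S}$ confines $c_S$ to an interval of length at most $2^{-k}$, so it has probability at most $2^{-k-1}$. There are $2^k$ sets $S$. Therefore all the lower bounds hold simultaneously with probability at least $1/2$. ∎

When only the number of orthonormal factors is prescribed, a single inequality remains besides the obvious ones.

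**COROLLARY 4.4.** *Every tensor satisfies $\varphi_0\ge\cdots\ge\varphi_k\ge\varphi_0/R$ and*
$$\varphi_0\le(k!)^4\big(R^{k-2}\varphi_2\varphi_3\cdots\varphi_k\big)^{1/(k-1)}.\tag{4.6}$$
*Conversely, suppose that $b_0\ge\cdots\ge b_k\ge b_0/R>0$ and $b_0^{k-1}\le R^{k-2}b_2\cdots b_k$. Then some tensor has $4^{-k-1}b_\mu\le\varphi_\mu\le2\cdot4^k\gamma\,b_\mu$ for all $\mu$.*

*Proof.* The first part follows from Lemma 2.1(i) and Theorem 4.2. For the converse, apply Theorem 4.3(ii) to $a_S=b_{|S|}$. ∎

For $T\ne0$, let $c_\mu=\varphi_{\mu-1}/\varphi_\mu\ge1$ be the cost of the $\mu$th orthonormal factor. Then (4.6) reads
$$(c_1c_2)^{k-1}\,c_3^{k-2}\,c_4^{k-3}\cdots c_k\le(k!)^{4(k-1)}R^{k-2}.$$
In particular, if the first two factors together cost a fixed fraction of $R^\theta$, then all the remaining factors together cost a bounded amount, independent of $R$.

## 5. Worst-case losses.

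First suppose that the modes are prescribed. If $S'\subseteq S$, then $f_S\le f_{S'}$. Otherwise choose $j\in S'\setminus S$. The tensor $D_{[k]\setminus\{j\}}$ has $f_S=R$ and $f_{S'}=1$, so the trivial bound $f_S\le Rf_{S'}$ is attained. Thus the freedom to choose the second mode in Algorithm 1 is essential.

Now let the modes be chosen, and define
$$\kappa(\mu,\nu)=\sup_{T\ne0}\frac{\varphi_\mu(T)}{\varphi_\nu(T)},\qquad0\le\mu<\nu\le k.$$
For order three, we first prove a companion of (3.3), also with constant one. The proof uses Stein's method of analytic families [12].

**LEMMA 5.1.** *If $k=3$, then $f_\emptyset(T)^2\le R\,f_{\{1\}}(T)\,f_{\{2,3\}}(T)$.*

*Proof.* We may assume that $T$ is reduced and nonzero. Take an optimal $\emptyset$-system with $R$ terms, and write $f=f_\emptyset(T)$. Let $s_a$ be the positive singular values of $V^{(1)}$, let $\mathbf x_a$ be corresponding orthonormal left singular vectors, and put $\tau=\sum_as_a$. Define the entire functions
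$$\psi_r(z)=\sum_as_a^z\langle\mathbf x_a,\mathbf u_r^{(1)}\rangle\langle\mathbf x_a,\mathbf v_r^{(1)}\rangle.$$
They are bounded on vertical strips, and $\psi_r(0)=\lambda_r$.

On the line $\operatorname{Re}z=-1/2$, the Cauchy–Schwarz inequality gives
$$\sum_r|\psi_r(z)|^2\le\sum_as_a^{-1}\sum_r\langle\mathbf x_a,\mathbf v_r^{(1)}\rangle^2=\tau.$$
Next, $\psi_r(z)$ is the coefficient of $\sum_as_a^z\,\mathbf x_a\otimes T(\mathbf x_a,\cdot,\cdot)$ along $H_r$. So on the line $\operatorname{Re}z=1/2$, Bessel's inequality and Lemma 2.1(iv) give
$$\sum_r|\psi_r(z)|^2\le\sum_as_a\|T(\mathbf x_a,\cdot,\cdot)\|_F^2\le\tau f_{\{2,3\}}(T).$$
The three lines theorem, applied to $\sum_r\lambda_r\psi_r(z)$, yields
$$f\le f^{1/2}\tau^{1/2}f_{\{2,3\}}(T)^{1/4}.$$
Hence $f^2\le\tau^2f_{\{2,3\}}(T)$. Finally, $\tau^2\le Rf_{\{1\}}(T)$ by Lemma 2.2. ∎

**THEOREM 5.2.** *Let $k\ge3$ and $I_1,\dots,I_k\ge R$.*

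(i) *If $\nu\ge3$ and $\mu<\nu$, then $\kappa(\mu,\nu)=R$.*

(ii) *We have*
$$\frac R{\lceil R^{1/(k-1)}\rceil}\le\kappa(1,2)\le R^\theta.$$
*In particular, $\kappa(1,2)=R^\theta$ when $R$ is a perfect $(k-1)$th power.*

(iii) *We have*
$$\frac{R^\theta}{2\gamma}\le\kappa(0,1)\le\kappa(0,2)\le k^3R^\theta.$$

(iv) *If $k=3$, then $\kappa(0,1)\le\sqrt R$, with equality for $R=4,16,64$.*

*Proof.* (i) The upper bound follows from Lemma 2.1(i). If $|A|=\nu-1$, then $\varphi_\mu(D_A)=R$ and $\varphi_\nu(D_A)=1$.

(ii) The upper bound follows from (3.3). For the lower bound, use Lemma 2.4 with every $n_\ell$ equal to $n=\lceil R^{1/(k-1)}\rceil$. Then $\varphi_1(L)=R$. Every pair of modes contains a mode $\ell\ge2$, so $\varphi_2(L)\le n$.

(iii) With the same $n$, we have $\varphi_0(G)\ge R$ and $\varphi_1(G)\le\gamma n\le2\gamma R^{1/(k-1)}$. This proves the first inequality. The second follows from $\varphi_1\ge\varphi_2$.

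For the last inequality, assume that $T$ is reduced and nonzero. Put $m=R^{1/(k-1)}$ and $t=(k-1)\varphi_2(T)/m$. Apply Lemma 2.3 to $T$ once for each pair of modes. Let $P_\ell$ project onto the sum of the $k-1$ subspaces obtained in mode $\ell$, and put $Q_\ell=I-P_\ell$. Then
$$\operatorname{rank}P_\ell\le m,\qquad\|T\times_iQ_i\times_jQ_j\|_\sigma^2\le t\quad(i\ne j).\tag{5.1}$$

For $J\subseteq[k]$, let $T_J$ be obtained by applying $Q_\ell$ in the modes of $J$ and $P_\ell$ in the other modes. These tensors are mutually orthogonal and sum to $T$. Write $T=Z+Y$, where $Z=\sum_{|J|\le1}T_J$.

The compression $T_\emptyset+T_{\{i\}}$ has rank at most $m$ in every mode other than $i$. By Lemma 2.1(iv),
$$\|Z\|_F^2\le\sum_{i=1}^k\|T_\emptyset+T_{\{i\}}\|_F^2\le k\,m^{k-2}\varphi_2(T).$$

Group the remaining $T_J$ according to the two smallest elements $i<j$ of $J$. This gives $Y=\sum_{i<j}\Pi_{ij}T$, where $\Pi_{ij}$ applies $Q_i$ and $Q_j$ in modes $i$ and $j$, applies $P_\ell$ in the other modes $\ell<j$, and fixes the modes $\ell>j$. The $\Pi_{ij}$ are mutually orthogonal projections that map rank-1 tensors to tensors of rank at most one. For every unit rank-1 tensor $H$, (5.1) therefore gives
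$$|\langle Y,H\rangle|\le\sqrt t\sum_{i<j}\|\Pi_{ij}H\|_F\le\sqrt{t\,k(k-1)/2}.$$
Since $m^{k-2}=R^\theta$ and $Rt=(k-1)R^\theta\varphi_2(T)$, we conclude that
$$\varphi_0(T)^{1/2}\le\|Z\|_F+\sqrt R\,\|Y\|_\sigma\le\Big(1+\frac{k-1}{\sqrt2}\Big)\big(kR^\theta\varphi_2(T)\big)^{1/2}\le\big(k^3R^\theta\varphi_2(T)\big)^{1/2}.$$

(iv) Lemma 5.1 gives $\varphi_0^2\le R\varphi_1\varphi_2\le R\varphi_1^2$. For equality, take $R=n^2$ with $n=2,4,8$. As in [9], let $T(\mathbf x,\mathbf y,\mathbf z)=\langle\mathbf{xy},\mathbf z\rangle$ be the multiplication tensor of the complex numbers, quaternions, or octonions, padded with zeros. Since $\|\mathbf{xy}\|=\|\mathbf x\|\|\mathbf y\|$, we have $\|T\|_\sigma=1$, and so $\varphi_1(T)\le n$. The tensors $\mathbf e_i\otimes\mathbf e_j\otimes\mathbf e_i\mathbf e_j$ form an $\emptyset$-system of value $n^2$. ∎

The extremal tensors above have low multilinear rank in some modes. However, the $\varphi_\mu$ are continuous, so every ratio strictly smaller than $\kappa(\mu,\nu)$ is exceeded on a nonempty open set of tensors. Restricting to generic tensors therefore does not improve any of these worst-case ratios.

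## 6. Conclusion.

For real tensors of order $k\ge3$ with all dimensions at least $R$, conditions (4.1) and (4.2) describe the possible optimal values of the $2^k$ orthogonal approximation problems, up to factors depending only on $k$. When the modes may be chosen, the first two orthonormal factors together have a worst-case cost of order $R^{(k-2)/(k-1)}$. Any later factor can cost $R$ by itself.

The following questions remain open:

- We have not optimized the constants in Theorem 4.3. Can they all be taken to be at most exponential in $k$?
- Does $\varphi_0\le R^\theta\varphi_2$ hold with constant one? This would contain the upper bounds in Theorem 5.2(ii)–(iv).
- What is the cost of condition (1.2) itself, relative to unconstrained approximation of rank $R$? For $k=3$ it is at least a positive power of $R$. Indeed, the multiplication tensor of $2^p\times2^p$ matrices has spectral norm one, squared Frobenius norm $8^p$, and rank at most $7^p$ [13]. For $R=7^p$, after padding with zeros, it is its own rank-$R$ approximant, while $f_\emptyset\le7^p$. We do not know the optimal exponent.
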